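\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[centering,includeheadfoot,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbbm{1}}
\def\K{\mathcal{K}}
\def\sC{\mathscr{C}}
\def\sD{\mathscr{D}}

\title[Sharp Depth Laws for Simultaneous Controllability]{Deep Neural Networks with Bounded Weights: Sharp Depth Laws for Simultaneous Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We determine how deep a residual network with pointwise bounded weights has to be in order to map $N$ given inputs exactly onto $N$ given targets. The setting is the integro-differential model of Liu, Markowich and Portaro, in which width and depth are both continuous. The inputs, and likewise the targets, are arbitrary functions bounded by one with mutual distances at least $\delta$. Weights and biases are bounded by $\beta\ge1$.

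For every bounded odd activation which is concave on the positive half line, such as $\tanh$ or $\arctan$, the minimal depth is of order $1+N^{1/4}\beta^{-1/2}+\beta^{-1}\log(1/\delta)$. For the leaky ReLU it is of order $\beta^{-1}\log(N/\delta)$. Upper and lower bounds agree up to constants depending only on the activation, and they also hold for every finite width $M\gtrsim N^4$. The lower bounds in $N$ are attained by random targets, and they persist when only the Hilbert--Schmidt norm of the weights is constrained.

The quarter-power law comes from the targets being functions. For a $\tanh$ network with a fixed number of scalar labels and $\beta=1$, we show that the depth needed for zero loss is of order $\log(N/\delta)$.

\section{Introduction}
A residual network transforms its input by a long sequence of small nonlinear corrections, whose parameters are the same for all inputs. With infinitely many layers it becomes a controlled dynamical system \cite{E,HR}, in which depth plays the role of time. Fitting a training set then means steering many initial states to their targets with a single control. How the necessary depth and weights grow with the amount of data is the control-theoretic form of the question of how much a network can store.

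Liu and Markowich \cite{LM} let the width tend to infinity as well. The state is then a function, for instance an image, which evolves by an integro-differential equation. Markowich and Portaro \cite{MP} studied this model with $N$ training data. They obtain local controllability for one datum, and observe that for several data the controls cannot in general stay bounded as the data approach each other. In response to this instability they impose pointwise bounds on the controls, and derive the Pontryagin principle and the Hamilton--Jacobi--Bellman equation under these bounds. Their analysis leaves open whether the constrained network can fit general data at all and, if it can, at which depth.

In this paper we answer both questions. Let inputs and targets be bounded by one and $\delta$-separated, and let the controls be bounded by $\beta\ge1$. We prove that exact simultaneous controllability holds without any independence assumption, and that the minimal depth satisfies
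\begin{align*}
T^*&\asymp 1+\frac{N^{1/4}}{\sqrt\beta}+\frac{\log(1/\delta)}{\beta}&&\text{for sigmoids (Theorem \ref{thm:sigmoid})},\\
T^*&\asymp \frac{\log(N/\delta)}{\beta}&&\text{for the leaky ReLU (Theorem \ref{thm:leaky})}.
\end{align*}
The constants depend only on the activation. The instability of \cite{MP} is therefore exactly logarithmic, while the price of many data differs exponentially between the two classes of activations. Both beat linear networks, which need depth of order $\sqrt N/\beta$ even to double $N$ independent inputs. The gain comes from an excursion: a network of optimal depth has to inflate its hidden states far beyond the size of inputs and targets, and deflate them again.

In finite dimension, simultaneous controllability of neural ODEs is well understood qualitatively \cite{CLT,TG,CLLS}. The explicit constructions of \cite{RZ,AHZ} treat the data one at a time or in groups, and use a number of switches times neurons proportional to $N$. Semi-autonomous and autonomous variants appear in \cite{ALZ,LLZ}. For narrow discrete ReLU networks, \cite{HZ} obtains depth and parameter norms polynomial in $N$. Gugat \cite{Gu} proves exact ensemble controllability for $\tanh$ and names the explicit dependence of the cost on $N$ and on the dimension as a further problem. The literature on memorization \cite{Ve,PLYS,VYS,YY} contains sharp results, with logarithmic dependence on the separation, but it counts parameters. Here their number is unlimited and only their size is constrained. We know of no earlier matching bounds for the control time or the control norm which are uniform in the dimension.

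Several ideas in the proofs come from elsewhere. The lower bounds start from the contraction principle, as do estimates of Rademacher complexity \cite{BM,EMW}. We update one group of neurons from another, as in coupling layers \cite{DKB}. We erase intermediate results by Bennett's reversal \cite{Be}, on neurons which still hold data, as in catalytic computation \cite{BCKLS}. Nearby data are separated by a random flow, analysed through negative moments of the two-point distance as in \cite{BS}. Decorrelation by random layers is used in \cite{Ve}, and our last step is a representation of Kashin type \cite{LV}. What is new is the use of these tools to build, and later remove, features of amplitude $R$ in time of order $R$. With such features every neuron can move in every direction of $\R^N$ at a speed $R/\sqrt N$ per datum. For $\beta=1$, balancing $R$ against $\sqrt N/R$ gives the exponent $1/4$.

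We proceed as follows. Section \ref{sec:model} introduces the model and the minimal depth, and Section \ref{sec:lower} contains the lower bounds. In Section \ref{sec:reduction} we reduce controllability to the task of overwriting one group of neurons with the help of the others. This task is solved for sigmoids in Section \ref{sec:sigmoid} and for the leaky ReLU in Section \ref{sec:leaky}. Section \ref{sec:learning} treats the learning problem, including the case of finitely many labels.

\section{Residual Network, Constraints and Minimal Depth}\label{sec:model}
Let $Y\subset\R^d$ be a bounded open set of neuron labels. After absorbing a constant into the weights we normalize its measure to $|Y|=1$. We write $\|\cdot\|_r$ for $L^r$ norms and $|\cdot|$ for Euclidean norms. The forward problem for $F=(f^{(1)},\dots,f^{(N)})$ is
\begin{align}\label{eq:forward}
\partial_tf^{(j)}(y,t)=\sigma\Big(a(y,t)-\int_Yb(y,z,t)f^{(j)}(z,t)\,dz\Big),\qquad F(\cdot,0)=F_I.
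\end{align}
We call the argument of $\sigma$ the pre-activation. The size of a control is measured by
\begin{align*}
\kappa(t):=\big(\|a(\cdot,t)\|_2^2+\|b(\cdot,\cdot,t)\|_2^2\big)^{1/2},\qquad\K:=\int_0^T\kappa(t)\,dt.
\end{align*}
If $\sigma$ is $L$-Lipschitz and $\K<\infty$, then \eqref{eq:forward} has a unique solution in $C([0,T];L^2(Y)^N)$ \cite[Theorem 1]{MP}, and Gronwall's inequality gives
\begin{align}\label{eq:gronwall}
\|f^{(i)}(T)-f^{(j)}(T)\|_2\le e^{L\K}\|f_I^{(i)}-f_I^{(j)}\|_2.
\end{align}
We work under the following assumptions:
\begin{enumerate}[label=(A\arabic*)]
\item (data) $N\ge2$ and $0<\delta\le1/2$. Inputs and targets belong to
\begin{align*}
\sD_{N,\delta}:=\{F:\ \|f^{(j)}\|_\infty\le1,\ \|f^{(i)}-f^{(j)}\|_1\ge\delta\text{ for all }i\ne j\}.
\end{align*}
\item (controls) $\sC_\beta(T)$ is the set of measurable controls on $(0,T)$ with $|a|,|b|\le\beta$.
\item (activation) $\sigma$ is a \emph{sigmoid} or a \emph{leaky ReLU}. A sigmoid is an odd Lipschitz function, concave on $[0,\infty)$, with $\sigma(+\infty)=1$. A leaky ReLU is $\sigma(x)=\max(x,\nu x)$ with $0<\nu<1$.
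\item (cells) $Y$ is partitioned into $M\ge M_0N^4$ cells of measure $1/M$, where $M_0$ is sufficiently large in terms of $\sigma$.
\end{enumerate}
Examples of sigmoids are $\tanh$, $\frac2\pi\arctan$, $\operatorname{erf}$, $x/(1+|x|)$ and the hard $\tanh$. The value of $\sigma(+\infty)$ only fixes the unit of time. Some change of sign is necessary for controllability, since for $\sigma\ge0$ all states are non-decreasing in $t$.

For the continuum model (A4) is no restriction, because the data need not be constant on cells. If data and controls are cellwise constant, then \eqref{eq:forward} is the neural ODE of width $M$,
\begin{align}\label{eq:ode}
\dot z=\sigma(a(t)-B(t)z),\qquad z\in\R^M,\quad|a_k|\le\beta,\quad|B_{kl}|\le\beta/M.
\end{align}

\begin{definition}
The minimal depth $T^*=T^*(N,\delta,\beta)$ is the infimum of all $T$ such that, for all $F_I,\tilde F\in\sD_{N,\delta}$, some control in $\sC_\beta(T)$ gives $F(\cdot,T)=\tilde F$. We define $T_M^*$ in the same way, with cellwise constant inputs, targets and controls.
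\end{definition}

Since $\sigma(0)=0$, neurons with zero controls do not move. In particular, whatever can be done at depth $T$ can be done at every larger depth. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\sigma$, and $\asymp$ denotes two-sided bounds with such constants.

\section{Lower bounds - Random targets and nearby data}\label{sec:lower}
Let $S=(S^{(1)},\dots,S^{(N)})$ be cellwise constant, with independent uniform signs as its $MN$ values. Thus $S$ consists of $N$ random black and white images. We show that no solution of \eqref{eq:forward} can move quickly in the direction $S$, even if the solution and its control are chosen with knowledge of $S$.

We use the contraction principle \cite[Theorem 4.12]{LT}. If $s$ is uniform on $\{\pm1\}^N$, $A\subset\R^N$ is bounded, $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $r\ge1$, then
\begin{align}\label{eq:contraction}
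\E\sup_{\xi\in A}\Big|\sum_js_j\varphi(\xi_j)\Big|^r\le2^r\,\E\sup_{\xi\in A}|s\cdot\xi|^r.
\end{align}
For such $\varphi$ and for vectors $v_1,\dots,v_N$ in the closed unit ball of $\R^N$, set
\begin{align*}
h_{\varphi,v}(s):=\sup_{|\theta|\le1}\Big|\sum_js_j\varphi(\theta\cdot v_j)\Big|\in[0,N].
\end{align*}

\begin{proposition}\label{prop:S}
With probability at least $1-e^{-N}$ we have $S\in\sD_{N,1/2}$ and $\|h_{\varphi,v}(S(\cdot))\|_3\le6\sqrt N$ for all $\varphi$ and $v$.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, $\|S^{(i)}-S^{(j)}\|_1<1/2$ has probability at most $e^{-M/8}$ for $i\neq j$.

Fix $\varphi$ and $v$. Since $\E|\sum_js_jv_j|^4\le3N^2$, \eqref{eq:contraction} gives $\E h_{\varphi,v}^3\le27N^{3/2}$. The values $X_1,\dots,X_M$ of $N^{-3}h_{\varphi,v}(S)^3$ on the cells are independent and lie in $[0,1]$. Hence
\begin{align*}
\E\exp\Big(\sum_kX_k\Big)\le\exp\big(27(e-1)MN^{-3/2}\big).
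\end{align*}
By Markov's inequality, $\|h_{\varphi,v}(S)\|_3>4\sqrt N$ has probability at most $\exp(-17MN^{-3/2})$.

The functions $\varphi$ have an $N^{-1/2}$-net in $C([-1,1])$ with at most $e^{C\sqrt N}$ elements. The unit ball has an $N^{-1/2}$-net with at most $(3\sqrt N)^N$ elements. Replacing $\varphi,v_1,\dots,v_N$ by nearest net points changes $h_{\varphi,v}$ by at most $2\sqrt N$. There are at most $\exp(CN^2\log N)$ choices of net points, whereas $MN^{-3/2}\ge M_0N^{5/2}$. A union bound concludes the proof.
\end{proof}

From now on $S$ denotes a realization with these two properties.

\begin{theorem}\label{thm:speed}
Let $\sigma$ be $L$-Lipschitz with $\sigma(0)=0$. Every solution of \eqref{eq:forward} with $\K<\infty$ satisfies
\begin{align}\label{eq:speed}
\Big|\int_YS\cdot\big(F(\cdot,T)-F_I\big)\,dy\Big|\le75L\sqrt N\int_0^TR(t)\kappa(t)\,dt,
\end{align}
where $R(t):=(1+\max_j\|f^{(j)}(t)\|_2^2)^{1/2}$.
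\end{theorem}
\begin{proof}
It suffices to bound $\int_Y|S\cdot\partial_tF|\,dy$ at a time with $0<\kappa<\infty$. In the Hilbert space $\R\times L^2(Y)$ put $v_j=(1,-f^{(j)})/R$ and $\theta(y)=(a(y),b(y,\cdot))$. The pre-activations are $R\langle\theta(y),v_j\rangle$, we have $\|v_j\|\le1$, and $\int_Y\|\theta\|^2dy=\kappa^2$. Only the projection of $\theta(y)$ onto the span of the $v_j$ matters, and this span embeds isometrically into $\R^N$.

Let $A_0=\{\|\theta\|\le\kappa\}$ and $A_k=\{2^{k-1}\kappa<\|\theta\|\le2^k\kappa\}$ for $k\ge1$, so that $|A_k|\le4^{1-k}$. Set $\lambda_k=2^k\kappa R$ and $\varphi_k(x)=\sigma(\lambda_kx)/(L\lambda_k)$. On $A_k$ we have $|S\cdot\partial_tF|\le L\lambda_kh_{\varphi_k,v}(S)$. H\"older's inequality and Proposition \ref{prop:S} give
\begin{align*}
\int_Y|S\cdot\partial_tF|\,dy\le6L\sqrt N\,R\kappa\sum_{k\ge0}2^k4^{2(1-k)/3}\le75L\sqrt N\,R\kappa.&\qedhere
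\end{align*}
\end{proof}

We apply this to the task of steering $-S$ to $S$, for which the left-hand side of \eqref{eq:speed} equals $2N$. For a sigmoid, $|\sigma|\le1$ forces $T\ge2$ and gives $R(t)\le2+T\le2T$. For a leaky ReLU, $L=1$ and $R(t)\le\sqrt2\exp(\int_0^t\kappa)$, so that $\int_0^TR\kappa\le\sqrt2(e^\K-1)$. Therefore
\begin{align}\label{eq:lowerN}
\K\ge\frac{\sqrt N}{75LT}\quad\text{(sigmoid)},\qquad\K\ge\log\Big(1+\frac{\sqrt{2N}}{75}\Big)\quad\text{(leaky ReLU)}.
\end{align}
Next consider the input
\begin{align}\label{eq:close}
F_I=(0,\delta,S^{(3)},\dots,S^{(N)})\in\sD_{N,\delta}
\end{align}
with target $S$. Since $\|S^{(1)}-S^{(2)}\|_2\ge1$, estimate \eqref{eq:gronwall} requires
\begin{align}\label{eq:lowerdelta}
\K\ge L^{-1}\log(1/\delta).
\end{align}
These examples are cellwise constant, and $\K\le\sqrt2\beta T$ on $\sC_\beta(T)$. We have proved the following.

\begin{proposition}\label{prop:lower}
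Both $T^*$ and $T^*_M$ are at least $c\big(1+N^{1/4}\beta^{-1/2}+\beta^{-1}\log(1/\delta)\big)$ for a sigmoid, and at least $c\beta^{-1}\log(N/\delta)$ for a leaky ReLU.
\end{proposition}

\begin{remark}
By \eqref{eq:speed}, a control in $\sC_\beta(T)$ which steers $-S$ to $S$ produces states with $\max_tR(t)\ge c\sqrt N/(\beta T)$. Any strategy which keeps the states bounded thus needs $\beta T\gtrsim\sqrt N$.

Linear networks meet the same barrier. Let $\sigma(x)=x$, and let the differences $f^{(j)}-f^{(1)}$, $j\ge2$, be linearly independent, with Gram matrix $\Gamma$ and with orthogonal projection $\Pi$ onto their span. If $B_b$ is the operator with kernel $b$, then $|\frac{d}{dt}\frac12\log\det\Gamma|=|\operatorname{tr}(\Pi B_b)|\le\sqrt{N-1}\,\|b\|_2$. Steering $F_I$ to $2F_I$ therefore costs $\K\ge\sqrt{N-1}\log2$.
\end{remark}

\section{Reduction of controllability to a writing problem}\label{sec:reduction}
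In Sections \ref{sec:reduction}--\ref{sec:leaky} we construct controls bounded by one, for data of amplitude $\Lambda\ge1$. General $\beta$ will follow by scaling. Randomness is used only to prove that suitable controls exist. A \emph{block} is a union of cells.

\begin{definition}
A probe for $F$ on a block $E_0$, with resolution $\eta\in(0,1]$, is a function $\chi$ which vanishes outside $E_0$, satisfies $|\chi|\le1$, and for which the numbers $x_j=\int_Y\chi f^{(j)}dy$ satisfy $|x_j|\le1$ and $|x_i-x_j|\ge\eta$ for $i\ne j$.
\end{definition}

\begin{proposition}\label{prop:probe}
Every $F\in\Lambda\sD_{N,\delta}$ has a probe with resolution $\eta=\delta/(8N^6)$ on a block of measure at most $1/8$. The probe is cellwise constant if $F$ is.
\end{proposition}
\begin{proof}
For each pair $i<j$ select the $\lceil M/(8N^2)\rceil$ cells on which the integral of $|f^{(i)}-f^{(j)}|$ is largest. The union $E_0$ of all selected cells has measure at most $1/8$, and $\int_{E_0}|f^{(i)}-f^{(j)}|\ge\Lambda\delta/(8N^2)$ for every pair. Put
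\begin{align*}
\chi=\frac{\one_{E_0}}{\Lambda N^2}\sum_{i<j}\gamma_{ij}\operatorname{sign}(f^{(i)}-f^{(j)}),
\end{align*}
with $\gamma_{ij}$ independent and uniform on $[-1,1]$. Then $|\chi|\le1/\Lambda$ and $|x_j|\le1$. The difference $x_i-x_j$ is affine in $\gamma_{ij}$, with slope at least $\delta/(8N^4)$. Hence $|x_i-x_j|<\eta$ has probability at most $N^{-2}$, and some realization works for all pairs.
\end{proof}

\begin{definition}\label{def:write}
We say that writing at amplitude $\Lambda$ and resolution $\eta$ is possible in time $\tau$ if the following holds. Let the components of $F$ and $\hat F$ be bounded by $\Lambda$. Let $E_0\subset E$ be blocks with $|E\setminus E_0|\ge1/4$, and let $F$ have a probe $\chi$ on $E_0$ with resolution $\eta$. Then a control in $\sC_1(\tau)$ steers $F$ to $F\one_E+\hat F\one_{Y\setminus E}$, and this control is cellwise constant if $F$, $\hat F$ and $\chi$ are.
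\end{definition}

\begin{proposition}\label{prop:three}
Suppose that writing at amplitude $\Lambda$ and resolution $\delta/(8N^6)$ is possible in time $\tau$. Then every $F_I\in\Lambda\sD_{N,\delta}$ can be steered to every $\tilde F\in\Lambda\sD_{N,\delta}$ by a control in $\sC_1(3\tau)$, which is cellwise constant if $F_I$ and $\tilde F$ are.
\end{proposition}
\begin{proof}
Choose a block $E$ with $3/8\le|E|\le1/2$ which contains the blocks given by Proposition \ref{prop:probe} for $F_I$ and for $\tilde F$. Let $E'=Y\setminus E$.

Using the probe of $F_I$, write the constants $\Lambda j/N$, $j=1,\dots,N$, on $E'$. If $E_0'\subset E'$ is a block with measure in $[1/16,1/8]$, then $\one_{E_0'}/\Lambda$ is now a probe with resolution $1/(16N)$. Use it to write $\tilde F$ on $E$. After this the probe of $\tilde F$ is available, and we use it to write $\tilde F$ on $E'$.
\end{proof}

Most of our controls act on averages. The \emph{register} carried by a block $Y_U$ is the vector $U=\int_{Y_U}F\,dy\in\R^N$. Different registers are always carried by disjoint blocks, which do not meet the block of the probe. Scalar operations on vectors are understood componentwise. Let $\ell$ be an affine combination of registers and of the probe values $x$, with all coefficients in $[-1,1]$. Then a control bounded by one gives all neurons in $Y_U$ the pre-activation $\ell$ and leaves the other neurons at rest, so that
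\begin{align}\label{eq:register}
\dot U=|Y_U|\,\sigma(\ell).
\end{align}
All neurons in $Y_U$ receive the same increment. Restoring the value of $U$ by such controls therefore restores $F$ on $Y_U$.

\section{Controllability with sigmoids - The quarter-power law}\label{sec:sigmoid}
Let $\sigma$ be a sigmoid. By concavity $0\le\sigma'(x)\le1/|x|$ a.e., and $\sigma'$ is bounded away from zero near the origin. Replacing $\sigma$ by $\sigma(r\,\cdot)$ with $0<r\le1$ amounts to multiplying the controls by $r$. For the upper bound we may thus assume that
\begin{align*}
\sigma'\ge c_0>0\quad\text{a.e. on }[-1,1].
\end{align*}
The bump function $\psi(x):=\sigma(x)-\sigma(x-1)$ satisfies $\psi\ge0$, $\psi\ge c_0$ on $[0,1]$, and $\sum_{k\in\mathbb Z}\psi(x-k)=2$.

We use three elementary operations.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} (reversal) Since $\sigma$ is odd, the effect of a control $(a,b)$ on $(0,\tau)$ is undone by the control $-(a,b)(\tau-t)$.
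\item\label{O2} (damping) The flow $\dot U=-|Y_U|\sigma(U)$ takes $[-D,D]^N$ into $[-1,1]^N$ in time $D/(c_0|Y_U|)$. If the states are bounded by $\Lambda$, any number of registers can be damped simultaneously in time $\Lambda/c_0$.
\item\label{O3} (table look-up) Let $n,H\ge1$ and $|\gamma_k|\le H$. We can add $\sum_{|k|\le n}\gamma_k\psi(U-k)$ to another register $V$, with no other net change, in time $Cn(H/|Y_V|+1/|Y_U|)$. Indeed, this sum is a combination of $\sigma(U-k)$, $-n\le k\le n+1$, with coefficients bounded by $2H$. Using $\dot U=\pm|Y_U|\sigma(1)$, shift $U$ successively to these positions $U-k$ and finally back. At each position run $\dot V=\pm|Y_V|\sigma(U)$ for the appropriate time.
\end{enumerate}

\subsection{Separation and decorrelation of the data}
We first record two properties of the bumps.

\begin{proposition}\label{prop:bump}
There are $k_*\in\mathbb N$ and $c_1\in(0,1]$ such that, for all $x\ne x'$, some integer $k$ with $|k|\le\max(|x|,|x'|)+k_*$ satisfies
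\begin{align*}
|\psi(x-k)-\psi(x'-k)|\ge c_1\min(|x-x'|,1).
\end{align*}
Moreover, $\sum_k\psi(x-k)\psi(x'-k)\le16\,\omega/(1+\omega)$, where $\omega=|x-x'|^{-1/2}$.
\end{proposition}
\begin{proof}
Let $\varrho=x-x'>0$, $\Delta_k=\sigma(x-k)-\sigma(x'-k)$ and $k_0=\lfloor x\rfloor$. Then $\Delta_{k_0}\ge c_0\min(\varrho,1)$, while for $k_*$ large
\begin{align*}
\Delta_{k_0+k_*}\le\min\Big(\frac{\varrho}{k_*-1},\,1-\sigma(k_*-1)\Big)\le\frac{c_0}2\min(\varrho,1).
\end{align*}
Since $\Delta_k-\Delta_{k+1}=\psi(x-k)-\psi(x'-k)$, the first claim follows with $c_1=c_0/(2k_*)$.

Next, $\psi(s)\le4/|s|$ for all $s$, and one of $|x-k|$, $|x'-k|$ is at least $\varrho/2$. Hence
\begin{align*}
\psi(x-k)\psi(x'-k)\le\frac8\varrho\big(\psi(x-k)+\psi(x'-k)\big).
\end{align*}
The sum over $k$ is therefore at most $\min(4,32/\varrho)\le\min(4,12\omega)\le16\omega/(1+\omega)$.
\end{proof}

The next result turns a probe into almost orthogonal code words, generated one letter at a time. Its cost is logarithmic in the resolution, however many different scales occur among the distances between the data.

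\begin{proposition}\label{prop:code}
There are constants $D_0,C_0$ with the following property. Let the components of $F$ be bounded by $\Lambda$, let $F$ have a probe with resolution $\eta$, and let $U,V$ be registers on blocks of measure at least $1/20$. Let $D\ge D_0$ and $m\ge C_0D\log N$ be integers.

Then there is a control of duration at most $C(\Lambda+\log(2/\eta)+mD^2)$, which moves only $U,V$ and reads only $U,V$ and the probe, such that at $m$ successive instants one of the two registers holds a vector $U^l\in[-D,D]^N$, $l=1,\dots,m$. For suitable signs $s_k^l$, the numbers $u_j^l=\sum_{|k|\le D}s_k^l\psi(U_j^l-k)\in[-2,2]$ satisfy
\begin{align}\label{eq:code}
\frac1m\sum_{l=1}^m(u_j^l)^2\ge\frac{c_0^2}2,\qquad\Big|\frac1m\sum_{l=1}^mu_i^lu_j^l\Big|\le\frac{C_0}{\sqrt D}\quad(i\ne j).
\end{align}
\end{proposition}
\begin{proof}
Take an integer $D_0\ge\max(k_*,64/c_1,4/c_0^4)$. Suppose that $U,V\in[-D,D]^N$. A \emph{mixing step of size $D$} damps $V$, adds
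\begin{align*}
\frac D4\sum_{|k|\le2D}\gamma_k\psi(U-k)
\end{align*}
to $V$, and exchanges the names of the two registers. Here the $\gamma_k$ are new independent variables, uniform on $[-1,1]$. The step takes time at most $CD^2$. Afterwards both registers are again in $[-D,D]^N$, because $1+D/2\le D$.

Fix $i\ne j$. Let $\omega=|U_i-U_j|^{-1/2}$, and let $\omega'$ be the same quantity after the step. For $\gamma$ uniform on $[-1,1]$ and any $\alpha\in\R$,
\begin{align}\label{eq:anti}
\E|\alpha+\lambda\gamma|^{-1/2}\le2|\lambda|^{-1/2}.
\end{align}
We apply this to the variable $\gamma_k$ selected by Proposition \ref{prop:bump}, with the others fixed. This gives
\begin{align}\label{eq:drift}
\E[\omega'\mid\text{past}]\le\varepsilon(1+\omega),\qquad\varepsilon:=4(c_1D)^{-1/2}\le\tfrac12.
\end{align}

\emph{Separation.} Damp both registers and add $\gamma\sigma(x)$ to $U$, where $x$ is the vector of probe values and $\gamma$ is uniform on $[-1,1]$. By \eqref{eq:anti}, $\E\omega\le2(c_0\eta)^{-1/2}$ for every pair. After $n$ mixing steps of size $D_0$, \eqref{eq:drift} gives $\E\omega\le1+2^{1-n}(c_0\eta)^{-1/2}$. This is at most $2$ for some $n\le C\log(2/\eta)$. Summing over the pairs, we find a realization with $\omega\le N^2$ for all of them. We fix it.

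\emph{Decorrelation.} Now perform $m$ mixing steps of size $D$. Let $U^l$ and $\omega_l$ be the values before the $l$-th step, and set $Q_l=1+\omega_l$. By \eqref{eq:drift},
\begin{align*}
\E[Q_{l+1}\mid\text{past}]\le1+\varepsilon Q_l=Q_l\Big(1+\varepsilon-\frac{\omega_l}{Q_l}\Big)\le Q_l\exp\Big(\varepsilon-\frac{\omega_l}{Q_l}\Big).
\end{align*}
Hence $Q_{n+1}\exp\big(\sum_{l\le n}(\omega_l/Q_l-\varepsilon)\big)$ is a supermartingale, starting from $Q_1\le2N^2$. As $Q_{m+1}\ge1$, the event $\sum_{l\le m}\omega_l/Q_l>2\varepsilon m$ has probability at most $2N^2e^{-\varepsilon m}$. Since $\varepsilon m>4\log N$, we can fix a realization in which this event occurs for no pair.

Finally choose the signs $s_k^l$ independently and uniformly. Then $\E(u_j^l)^2\ge c_0^2$, and Proposition \ref{prop:bump} gives $0\le\E u_i^lu_j^l\le16\omega_l/Q_l$ for $i\ne j$. By Hoeffding's inequality, each average in \eqref{eq:code} deviates from its mean by more than $D^{-1/2}$ with probability at most $2e^{-m/(32D)}\le2N^{-C_0/32}$. For $C_0$ large there is a choice of signs for which none of them does. The two bounds are then $c_0^2-D^{-1/2}\ge c_0^2/2$ and $32\varepsilon+D^{-1/2}\le C_0D^{-1/2}$.
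\end{proof}

\subsection{Construction of the control}
Our code words will have far fewer than $N$ letters. One more nonlinear layer turns them into $N$ features which are well conditioned in $L^1$, the norm dual to the constraint on the weights.

\begin{proposition}\label{prop:khintchine}
Let $q\in\mathbb N$, and let $\zeta_1,\dots,\zeta_N\in\R^m$ satisfy $c_0/2\le|\zeta_j|\le3$. Assume that $N|\varrho_{ij}|^q\le1/2$ for $i\ne j$, where $\varrho_{ij}=\zeta_i\cdot\zeta_j/(|\zeta_i||\zeta_j|)$. If $g$ is a standard Gaussian vector in $\R^m$, then
\begin{align*}
\E\Big|\sum_jp_j\sigma(g\cdot\zeta_j)\Big|\ge c_2|p|\qquad\text{for all }p\in\R^N,
\end{align*}
with $c_2>0$ depending only on $\sigma$ and $q$.
\end{proposition}
\begin{proof}
In this proof norms refer to the Gaussian measure. Expand $\sigma(rx)=\sum_k\hat\sigma_k(r)H_k(x)$ in orthonormal Hermite polynomials. The coefficients are continuous in $r$, and $\sigma(r\,\cdot)$ is not a polynomial. By compactness there are $n\ge q$ and $c'>0$ such that
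\begin{align*}
\sum_{k=q}^n\hat\sigma_k(r)^2\ge c'\qquad\text{for all }r\in[c_0/2,3].
\end{align*}
Let $\Phi=\sum_jp_j\sigma(g\cdot\zeta_j)$, and let $\Phi_k$ be its Hermite component of degree $k$. Then
\begin{align*}
\|\Phi_k\|_2^2=\sum_{i,j}p_ip_j\,\hat\sigma_k(|\zeta_i|)\,\hat\sigma_k(|\zeta_j|)\,\varrho_{ij}^k.
\end{align*}
For $k\ge q$ the eigenvalues of the matrix $(\varrho_{ij}^k)$ lie in $[1/2,3/2]$, by Gershgorin's theorem. Thus $\Theta=\sum_{k\le n}\Phi_k$ satisfies $\|\Theta\|_2^2\ge c'|p|^2/2$ and $\|\Phi-\Theta\|_2^2\le3|p|^2/2$. In particular $\|\Phi\|_2^2\le(1+3/c')\|\Theta\|_2^2$.

By hypercontractivity, a polynomial of degree at most $n$ in Gaussian variables satisfies $\|\Theta\|_4\le3^{n/2}\|\Theta\|_2$ \cite[Theorem 5.10]{Ja}. H\"older's inequality now gives
\begin{align*}
\|\Theta\|_2^2=\E\,\Phi\Theta\le\|\Phi\|_{4/3}\|\Theta\|_4\le3^{n/2}\|\Phi\|_1^{1/2}\|\Phi\|_2^{1/2}\|\Theta\|_2.
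\end{align*}
Hence $\|\Theta\|_2\le3^n(1+3/c')^{1/2}\|\Phi\|_1$, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:write}
For a sigmoid, writing at amplitude $\Lambda$ and resolution $\eta$ is possible in time $C\big(\Lambda+\sqrt\Lambda\,N^{1/4}+\log(2/\eta)\big)$.
\end{proposition}
\begin{proof}
Let $F,\hat F,E_0,E$ be as in Definition \ref{def:write}. Set
\begin{align*}
D=\lceil D_1N^{1/28}\rceil,\qquad m=D^2,\qquad R=\Lambda+\sqrt\Lambda\,N^{1/4},
\end{align*}
where $D_1$ is a large constant. In particular $D\ge D_0$ and $m\ge C_0D\log N$ for all $N\ge2$. The constant $M_0$ is chosen after $D_1$. Inside $E\setminus E_0$ we can then select disjoint blocks $Y_U,Y_V,G$ of measure at least $1/20$ and $Y_1,\dots,Y_m$ of measure at least $1/(20m)$. Let $Z^l$ be the register carried by $Y_l$.

\emph{Step 1: storing the code.} Damp all $Z^l$ and run the control of Proposition \ref{prop:code}. Interrupt it at the $l$-th instant to add $mu^l$ to $Z^l$. By \ref{O3} each interruption takes time at most $CDm^2$. Since $Dm^3=D^7\le CN^{1/4}$, the whole step takes time at most $C(\Lambda+\log(2/\eta)+N^{1/4})$.

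Put $\zeta_j=m^{-3/2}(Z_j^1,\dots,Z_j^m)$. This vector is within distance $1/m$ of $m^{-1/2}(u_j^1,\dots,u_j^m)$. By \eqref{eq:code}, $c_0/2\le|\zeta_j|\le3$ and $|\varrho_{ij}|\le C_1D^{-1/2}$, where $C_1$ does not depend on $D_1$. For $D_1$ large,
\begin{align*}
N|\varrho_{ij}|^{56}\le C_1^{56}D_1^{-28}\le\tfrac12,
\end{align*}
so Proposition \ref{prop:khintchine} applies with $q=56$.

\emph{Step 2: inflating the features.} Let $\phi(g)=(\sigma(g\cdot\zeta_j))_{j\le N}$ if $\max_l|g_l|\le m$, and $\phi(g)=0$ otherwise. For $|p|=1$ and $D_1$ large,
\begin{align*}
\E|p\cdot\phi(g)|\ge c_2-2m\sqrt N e^{-m^2/2}\ge c_2/2,
\end{align*}
because $\sqrt N\le m^7$. Give each cell of $G$ an independent copy of $g$. For $y$ in this cell take $a=0$ and $b(y,z)=-m^{-3/2}\sum_lg_l\one_{Y_l}(z)$ if $\max_l|g_l|\le m$, and $b=0$ otherwise. In time $R$ this adds $R\phi(g)$ to $F$ on the cell.

For the resulting state let $\Xi(p)=|G|^{-1}\int_G|p\cdot F|\,dy$, and fix $|p|=1$. The law of $\phi(g)$ is symmetric, and $\E|\alpha+X|\ge\E|X|$ for every symmetric variable $X$ and every $\alpha\in\R$. Whatever $G$ contained before, we therefore have $\E\,\Xi(p)\ge c_2R/2$. Moreover $\Xi(p)$ is an average of at least $M/20$ independent variables, each confined to an interval of length $2R\sqrt N$. By Hoeffding's inequality, $\Xi(p)<c_2R/4$ has probability at most $e^{-cM/N}$.

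Since $R\ge\Lambda$, the function $\Xi$ is $2R\sqrt N$-Lipschitz. The unit sphere has a net of mesh $c_2/(16\sqrt N)$ with at most $e^{CN\log N}$ points. By (A4) and a union bound, some realization satisfies $\Xi\ge c_2R/8$ on the whole sphere. For this realization,
\begin{align}\label{eq:rich}
\int_G|p\cdot F|\,dy\ge c_3R|p|\qquad\text{for all }p\in\R^N,\qquad c_3:=c_2/160.
\end{align}

\emph{Step 3: writing.} The pre-activations which can be read from $G$ form the compact convex set
\begin{align*}
\mathcal Z=\Big\{-\int_Gb(z)F(z)\,dz:\ |b|\le1\Big\}\subset\R^N.
\end{align*}
Its support function is the left-hand side of \eqref{eq:rich}. Hence $\mathcal Z$ contains the ball of radius $c_3R$, and so the cube $[-\rho,\rho]^N$ with $\rho=\min(1,c_3R/\sqrt N)$. Let $\tau=2\Lambda/(c_0\rho)$. Then
\begin{align*}
\tau\le C(\Lambda+\Lambda\sqrt N/R)\le CR.
\end{align*}
The neurons outside $E$ have not moved so far. For $y\notin E$ there is thus a unique $\xi(y)\in[-\rho,\rho]^N$ with $\sigma(\xi(y))=(\hat F(y)-F(y))/\tau$. For each $s\in\{\pm1\}^N$ choose a kernel $b_s$, supported in $G$ and bounded by one, which produces the vertex $\rho s$. For $y\notin E$ put $a=0$ and
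\begin{align*}
b(y,z)=\sum_sb_s(z)\prod_{j=1}^N\frac{1+s_j\xi_j(y)/\rho}2.
\end{align*}
This is a measurable convex combination of the $b_s$, and it produces the pre-activation $\xi(y)$. In time $\tau$ it steers $F$ exactly to $\hat F$ on $Y\setminus E$, while $E$ is at rest.

\emph{Step 4: erasing.} The controls of Steps 1 and 2 move and read only neurons in $E$, and Step 3 did not change these neurons. Reversing Steps 1 and 2 by \ref{O1} therefore restores the original state on $E$ and leaves $Y\setminus E$ untouched.

The total time is as claimed. If $F$, $\hat F$ and $\chi$ are cellwise constant, we replace each $b_s$ by its cell averages, and then all controls are cellwise constant.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:sigmoid}
Let $\sigma$ be a sigmoid. There are constants $c,C,M_0>0$, depending only on $\sigma$, such that for all $N\ge2$, $0<\delta\le1/2$ and $\beta\ge1$,
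\begin{align*}
c\Big(1+\frac{N^{1/4}}{\sqrt\beta}+\frac{\log(1/\delta)}\beta\Big)\le T^*(N,\delta,\beta)\le C\Big(1+\frac{N^{1/4}}{\sqrt\beta}+\frac{\log(1/\delta)}\beta\Big).
\end{align*}
The same bounds hold for the minimal depth $T_M^*$ of the neural ODE \eqref{eq:ode}, for every $M\ge M_0N^4$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:lower}. Let $F_I,\tilde F\in\sD_{N,\delta}$. By Propositions \ref{prop:three} and \ref{prop:write} with $\Lambda=\beta$, a control $(a,b)$ bounded by one steers $\beta F_I$ to $\beta\tilde F$ in time
\begin{align*}
\bar T\le C\big(\beta+\sqrt\beta\,N^{1/4}+\log(N/\delta)\big).
\end{align*}
If $\bar F$ is the trajectory, then $\beta^{-1}\bar F(\cdot,\beta t)$ solves \eqref{eq:forward} with the control $(a,\beta b)(\beta t)\in\sC_\beta(\bar T/\beta)$, and it joins $F_I$ to $\tilde F$. The term $\log N$ is absorbed by $\sqrt\beta\,N^{1/4}$.
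\end{proof}

\begin{remark}\label{rem:cost}
The question in \cite[Section 4]{MP} is posed at a given depth. For $T\ge T_0(\sigma)$, Theorem \ref{thm:sigmoid} provides exact controls with
\begin{align*}
\|a\|_\infty,\ \|b\|_\infty\le C\Big(1+\frac{\sqrt N}{T^2}+\frac{\log(1/\delta)}T\Big).
\end{align*}
By \eqref{eq:lowerN} and \eqref{eq:lowerdelta}, the last two terms are necessary even for the averaged norm $\K/T$. At fixed $T\ge T_0$, the worst-case control cost is therefore of order $\sqrt N+\log(1/\delta)$ in every norm between $L^1((0,T);L^2)$ and $L^\infty$.
\end{remark}

\section{Controllability with the leaky ReLU}\label{sec:leaky}
With a leaky ReLU, registers can grow exponentially, and four of them suffice. The reversal \ref{O1} is no longer available, so we undo each operation separately.

\begin{theorem}\label{thm:leaky}
Let $\sigma$ be a leaky ReLU. For all $N\ge2$, $0<\delta\le1/2$ and $\beta>0$,
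\begin{align*}
c\,\frac{\log(N/\delta)}\beta\le T^*(N,\delta,\beta)\le C\,\frac{\log(N/\delta)}\beta.
\end{align*}
The same bounds hold for $T_M^*$, for every $M\ge M_0N^4$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:lower}. By homogeneity we may take $\beta=1$. By Proposition \ref{prop:three} it suffices to show that writing at amplitude $1$ and resolution $\eta$ is possible in time $C\log(N/\eta)$. Choose registers $U^0,U^1,U^2,V$ on blocks of measure at least $1/20$ in $E\setminus E_0$. Let $X=x+1\in[0,2]^N$, where $x$ is the vector of probe values.

\emph{Operations.} If $\ell\ge0$, then $\sigma(\ell)=\ell$ and $\sigma(-\ell)=-\nu\ell$. By \eqref{eq:register} we can therefore multiply a non-negative register by any $\lambda>0$ in time $C|\log\lambda|$. In bounded time we can also add to a register, or subtract from it, a bounded constant, the vector $X$, or another bounded register. In the last case we use the non-negative combination $V+C$ and correct the constant afterwards. The three operations $U\leftarrow U+V$, $V\leftarrow V-U$, $U\leftarrow U+V$ map $(U,V)$ to $(V,-U)$. Performed twice, they change the signs of two bounded registers.

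For arbitrary $\ell$ we have
\begin{align}\label{eq:relu}
\sigma(\ell)+\sigma(-\nu\ell)=(1-\nu^2)\,\ell_+.
\end{align}
Since $X^2=2\int_{-1}^1(x-s)_+\,ds$, two sweeps of the bias add $X^2$ to $U^2$ in bounded time. To subtract $X^2$ from a bounded $U^2$, change the signs of $U^2$ and $V$, add $X^2$, and change the signs back.

\emph{Preparation.} Put $\varepsilon=\eta^2/72$ and $H=64N/((1-\nu^2)\eta^2)$. For $k=0,1,2$, add $1$ to $U^k$, multiply it by $\varepsilon$, add the $k$-th power of $X$, and multiply it by $H$. Then $U^k_j=H(X_j^k+\varepsilon_{kj})$ with $0\le\varepsilon_{kj}\le2\varepsilon$. For $i=1,\dots,N$ the combination
\begin{align*}
\ell^i=\tfrac14\big((\eta^2/2-X_i^2)\,U^0+2X_i\,U^1-U^2\big)
\end{align*}
has coefficients in $[-1,1]$, and
\begin{align*}
\big|4\ell_j^i/H-\eta^2/2+(X_j-X_i)^2\big|\le18\varepsilon=\eta^2/4.
\end{align*}
Hence $\ell_i^i\ge H\eta^2/16$, and $\ell_j^i<0$ for $j\ne i$.

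\emph{Writing.} Subtract $2$ from all states on $Y\setminus E$. It remains to add an amount in $[0,4]$ to each $f^{(i)}(y)$, $y\notin E$. For each $i$ in turn, give the neuron $y$ the pre-activations $\lambda_i(y)\ell^i$ and $-\nu\lambda_i(y)\ell^i$, for time $1/N$ each, where $0\le\lambda_i(y)\le1$. By \eqref{eq:relu} this changes only $f^{(i)}(y)$, and it does so by $\lambda_i(y)(1-\nu^2)\ell_i^i/N$. As $(1-\nu^2)\ell_i^i/N\ge4$, we can choose $\lambda_i(y)$ so that $\hat f^{(i)}(y)$ is reached exactly.

Finally we undo the operations of the preparation in reverse order, which restores $F$ on $E$. The total time is at most $C(\log H+\log(1/\varepsilon))\le C\log(N/\eta)$. For cellwise constant data all controls are cellwise constant.
\end{proof}

\section{The learning problem}\label{sec:learning}
\subsection{Function-valued labels}
Consider the regression task of \cite[Remark 1]{MP}, with loss
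\begin{align*}
J(a,b)=\frac1{2N}\sum_{j=1}^N\|f^{(j)}(T)-P^{(j)}\|_2^2,\qquad F_I,P\in\sD_{N,\delta}.
\end{align*}
For $T>T^*$ the minimum over $\sC_\beta(T)$ is attained and equals zero, although this control set lacks the compactness required in \cite[Theorem 2]{MP}. Well below the threshold $N^{1/4}\beta^{-1/2}$, a sigmoidal network may be unable to learn anything. Take $F_I=-S$ and $P=S$, for which the zero control has loss $2$. By the Cauchy--Schwarz inequality the left-hand side of \eqref{eq:speed} is at least $N(2-\sqrt{2J})$. Hence every control satisfies
\begin{align}\label{eq:loss}
\sqrt{2J}\ge2-\frac{75L(2+T)\K}{\sqrt N}.
\end{align}
If $\beta T(1+T)=o(\sqrt N)$, the optimal loss thus tends to that of the untrained network.

The same estimates determine how much Tikhonov regularization can be tolerated. Fix $T\ge T_0$. Then, with constants depending on $\sigma$ and $T$, for all $\lambda>0$
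\begin{align*}
\sup_{F_I,P\in\sD_{N,1/2}}\ \inf_{a,b}\Big(J+\lambda\int_0^T\kappa^2dt\Big)\asymp\min(1,\lambda N).
\end{align*}
For the upper bound, use either the zero control or the control of Remark \ref{rem:cost}. For the lower bound, note that by \eqref{eq:loss} either $J\ge1/2$, or $\int_0^T\kappa^2dt\ge\K^2/T\ge cN$.

\subsection{Finitely many labels}
Now fix linearly independent $w_1,\dots,w_K\in L^2(Y)$ and $\mu\in\R^K$. The outputs of the network are
\begin{align*}
P^{(j)}_{\mathrm{pre},q}=\int_Yw_q\,f^{(j)}(\cdot,T)\,dy+\mu_q,\qquad q=1,\dots,K.
\end{align*}
Let $T^\circ(N,\delta)$ be the infimum of all $T$ such that, for every $F_I\in\sD_{N,\delta}$ and all labels $P^{(j)}\in[-1,1]^K$, some control in $\sC_1(T)$ gives $P^{(j)}_{\mathrm{pre}}=P^{(j)}$ for all $j$. Only $K$ quantities per datum have to be set, and these can be written at a tiny amplitude and amplified afterwards. As a result the required depth drops exponentially.

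\begin{theorem}\label{thm:labels}
Let $\sigma=\tanh$. Then $c\log(N/\delta)\le T^\circ(N,\delta)\le C\log(N/\delta)$, with constants depending only on $w$ and $\mu$.
\end{theorem}
\begin{proof}
In this proof $c$ and $C$ may depend on $w$ and $\mu$.

\emph{Lower bound.} Fix $F_I$, and let $s$ be uniform on $\{\pm1\}^N$. Put $\Psi(t)=\E\sup\|s\cdot F(\cdot,t)\|_2$, where the supremum is taken over $\sC_1(T)$. Then $\Psi(0)\le\sqrt N$. Apply \eqref{eq:contraction} with $r=1$ to the set of all pre-activation vectors which can occur at time $t$. This gives
\begin{align*}
\Psi(t)\le\sqrt N+2\int_0^t\big(\sqrt N+\Psi(t')\big)\,dt',
\end{align*}
and so $\Psi(T)\le2\sqrt Ne^{2T}$. If all labels $P_1^{(j)}=s_j$ can be fitted, then $N\le\|w_1\|_2\Psi(T)+|\mu_1|\sqrt N$. Hence $T\ge\frac14\log N-C$.

For the input \eqref{eq:close} with $P_1^{(1)}=-P_1^{(2)}=\pm1$, estimate \eqref{eq:gronwall} gives $T\ge\log(1/\delta)-C$. For one choice of the sign we have $|P_1^{(1)}-\mu_1|\ge1$, and since $|f^{(1)}(\cdot,T)|\le T$, also $T\ge1/\|w_1\|_2$. These three inequalities imply the lower bound.

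\emph{Upper bound.} In the continuum, registers may be carried by arbitrary measurable sets. By linear independence there are Lebesgue points $y_1,\dots,y_K$ of $(w_1,\dots,w_K)$ with $\det(w_q(y_r))\ne0$. Choose small disjoint balls $A_r$ around them, of total measure at most $1/8$, such that the matrix $(\int_{A_r}w_q)$ is invertible. Take a probe from Proposition \ref{prop:probe}. Its block may meet the balls, since we shall move these only after the probe has been used. Choose disjoint sets $Y_U,Y_V,G$ of measure $1/20$ which avoid the balls and the block of the probe.

\emph{Step 1: storing the code.} Let $D$ be a large absolute constant, let $m=\lceil C_0D\log N\rceil$, and let $e_1,\dots,e_m:G\to\{\pm1\}$ be orthogonal in $L^2(G)$. Run the control of Proposition \ref{prop:code}, and at the $l$-th instant add $e_l(y)u^l$ to $F$ on $G$. As $\sigma$ is odd, this is the operation \ref{O3} with the controls of the neuron $y\in G$ multiplied by $e_l(y)$, and it takes bounded time. The whole step takes time $T_1\le C\log(N/\delta)$.

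Let $\zeta_j\in[-3,3]^m$ have the components $\zeta_j^l=|G|^{-1}\int_Ge_lf^{(j)}dy$. By Bessel's inequality, $\zeta_j$ is within distance $1$ of $(u_j^1,\dots,u_j^m)$. The kernel $-\frac1{3m}\sum_l\zeta_i^le_l(z)$ on $G$ is bounded by one, and it produces the pre-activation vector $\xi^i$ with components $\xi_j^i=\zeta_i\cdot\zeta_j/(60m)$. By \eqref{eq:code}, for $D$ large,
\begin{align}\label{eq:peak}
\xi_i^i\ge c_4:=c_0^2/240,\qquad|\xi_j^i|\le C_0D^{-1/2}\quad(j\ne i).
\end{align}

\emph{Step 2: writing small vectors.} For $\alpha=\tanh a$ we have
\begin{align*}
\frac1{1+\alpha\tanh\xi}=\frac{1-\alpha\tanh(a+\xi)}{1-\alpha^2}.
\end{align*}
Let $n=\lceil\log_2(2N)\rceil$, and take the divided difference in $\alpha$ at the nodes $\alpha_k=k/(2n)$, $k=0,\dots,n$. The absolute values of its coefficients add up to $(4n)^n/n!\le(4e)^n$. It follows that
\begin{align*}
\pi(\xi):=\prod_{k=1}^n\frac{\tanh\xi}{1+\alpha_k\tanh\xi}
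\end{align*}
is a linear combination of the constant $1$ and of functions $\tanh(a+\xi)$ with $|a|\le1$, with coefficients whose absolute values add up to at most $2(4e)^n$.

Put $\vartheta=\frac23\tanh c_4$ and fix $D$ so large that $2C_0D^{-1/2}\le\vartheta/2$. By \eqref{eq:peak},
\begin{align*}
\pi(\xi_i^i)\ge\vartheta^n,\qquad|\pi(\xi_j^i)|\le(\vartheta/2)^n\le\frac{\vartheta^n}{2N}\quad(j\ne i).
\end{align*}
By diagonal dominance, every $v\in\R^N$ equals $\sum_i\lambda_i\pi(\xi^i)$ with $|\lambda_i|\le2\vartheta^{-n}\max_j|v_j|$. Adding the terms one after the other, we can add $v$ to the register $V^r$ carried by $A_r$ in time $CN^{C_2}\max_j|v_j|$, where $C_2$ is an absolute constant.

\emph{Step 3: amplification.} After Step 1 all states are bounded by $1+T_1$. Since $(\int_{A_r}w_q)$ is invertible, there are vectors $\tilde V^r$, with entries bounded by $C(1+T_1)$, such that changing each $V^r$ to $\tilde V^r$ makes all outputs equal to their labels. Let $\Phi_\tau$ be the damping flow of $V^r$. It decreases absolute values at a speed bounded below while they exceed one, and exponentially afterwards. For some $\tau\le C(1+T_1+\log N)$, the entries of $\Phi_\tau(V^r)$ and of $\Phi_\tau(\tilde V^r)$ are thus bounded by $N^{-C_2}$.

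We damp for time $\tau$, add $\Phi_\tau(\tilde V^r)-\Phi_\tau(V^r)$ in bounded time by Step 2, and run the damping flow backwards for time $\tau$. The register then equals $\tilde V^r$. Doing this for $r=1,\dots,K$ fits all labels in total time at most $C\log(N/\delta)$.
\end{proof}

\begin{remark}
Theorems \ref{thm:sigmoid} and \ref{thm:labels} settle the two extreme cases, namely function-valued labels and a fixed number of labels. We have not determined the depth when $K$ grows with $N$, and Step 2 above is specific to $\tanh$. No attempt was made to optimize the constants or the width threshold $M_0N^4$.
\end{remark}

\end{document}
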